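# Pareto Optimization of Monotone Chance-Constrained Submodular Functions with Arbitrarily Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncertain costs in a subset selection problem are usually dependent, whereas approximation guarantees for chance-constrained submodular optimization have relied on independence or on a special covariance structure. We show that no assumption on the dependence is needed. The weights may have any joint distribution, accessible through samples, whose marginals satisfy a mild condition. Uniform marginals with arbitrary means and dispersions satisfy it.

For all fixed $\varepsilon,\beta>0$, polynomially many runs of the GSEMO algorithm yield an archive that contains, for every set $O$, a set that has a $1-1/e-\varepsilon$ fraction of the value of $O$ and is heavier than $O$ with probability at most $\beta$. For linear functions the fraction is $1-\varepsilon$. Hence, for every constraint bound and every risk level $\alpha$, we obtain a feasible solution that approximates the optimum for risk level $\alpha-\beta$ within these factors.

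If each weight varies by a factor of at most $\kappa$, the runtime is $n^{O(\kappa\log(1/\beta))}$. Under Gap-ETH, we prove that this exponent is optimal up to a constant factor, even for arbitrarily weak constant approximations. We also prove that $\beta=0$ cannot be achieved in polynomial time, even if all weights have the same uniform marginal distribution.

## 1 Introduction

Evolutionary algorithms are often applied to problems whose uncertain data can only be simulated. A standard way to control the uncertainty is a chance constraint, which limits the probability that the cost of a solution exceeds a budget (Charnes and Cooper, 1959). For submodular objectives, Pareto optimization handles such constraints with proven guarantees (Neumann and Neumann, 2020).

These guarantees use the concentration of sums of independent weights. Real costs, however, react together to prices, weather and demand. The total weight of a large set then need not be concentrated, and its mean and variance do not determine whether it is feasible. Neumann and Neumann (2020) left open the treatment of other distributions, of different dispersions and of correlated weights. This article deals with all three at once.

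### 1.1 Related Work

#### 1.1.1 Chance-Constrained Optimization

Approximation algorithms for the chance-constrained knapsack problem go back to Kleinberg et al. (2000). Bhalgat et al. (2011) and Li and Yuan (2013) gave approximation schemes that relax both the capacity and the risk level. De (2018) and De et al. (2025) keep the capacity exact and relax the risk level. All these results assume independent weights.

Xie et al. (2021) analyzed evolutionary algorithms for a knapsack problem with correlated uniform weights. They assume equal means, equal covariances within groups and structured linear profits, and they replace the constraint by Chebyshev's bound. For general joint distributions, sampling reduces the problem to finitely many scenarios (Luedtke and Ahmed, 2008). This leaves the hard combinatorial task of choosing the scenarios in which the budget may be exceeded.

#### 1.1.2 Submodular Optimization Problems

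For monotone submodular functions, the ratio $1-1/e$ is achievable under one knapsack constraint (Sviridenko, 2004), and $1-1/e-\varepsilon$ under a constant number of them (Kulik et al., 2013). It cannot be improved even for unit weights (Nemhauser and Wolsey, 1978; Feige, 1998). Friedrich and Neumann (2015) and Qian et al. (2017) showed how Pareto optimization reproduces greedy guarantees.

Under a chance constraint with independent weights, Chen and Maehara (2019) obtained $1-1/e-\varepsilon$ for normal distributions, and for general distributions when both the capacity and the risk level are relaxed. For small independent uniform weights with a common dispersion, Doerr et al. (2020) proved the ratio $(1/2-o(1))(1-1/e)$ for a greedy algorithm. Neumann and Neumann (2020) proved the same ratio for GSEMO, with a runtime that depends on the maximum population size. Yan et al. (2023) obtained $1/2-o(1)$ for equal means and different dispersions. Yan et al. (2024) studied a sampling-based formulation experimentally.

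### 1.2 Our Contribution

To our knowledge, we give the first $(1-1/e-\varepsilon)$-approximation for submodular functions, and the first approximation scheme for linear functions, under a chance constraint with arbitrarily dependent weights. The constraint bound is not enlarged, and single elements may be large.

The guarantee is stronger than a statement about one constraint. We compute an archive of polynomial size that competes with every set in almost every realization of the weights (Theorems 1 and 2). It therefore serves all constraint bounds and risk levels simultaneously (Theorem 3), up to a tolerance $\beta$ in the risk level. Under Gap-ETH, our runtime exponent has the optimal order (Theorem 4), and the tolerance is unavoidable (Theorem 5).

The main idea is that a constant number of elements, which we call an anchor, predicts the weight of an unknown good solution in almost every scenario. We measure all weights relative to this prediction. The choice of scenarios to sacrifice then disappears, and a single smooth cost function can guide GSEMO.

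We build on several known ideas:

- Sparsification by sampling is Maurey's method. It was combined with enumeration by Lipton et al. (2003) and Barman (2015), and for large-margin learning by Ben-David and Simon (2000).
- Our cost is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007) with capped exponential weights, as in smooth boosting (Domingo and Watanabe, 2000). Azar and Gamzu (2012) used exponential weights for submodular packing.
- We guess valuable elements as Kulik et al. (2013) do, and we measure progress as Qian et al. (2017) do.
- The lower bounds start from the random clause sets of Chalermsook et al. (2017) and Manurangsi (2020).

Section 2 introduces the problem and the algorithm. Section 3 treats weights that vary by a bounded factor, and Section 4 treats more general marginals. Section 5 contains the lower bounds.

## 2 Preliminaries

Let $V$ be a set of $n\ge2$ elements, and let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone and submodular, given by a value oracle. We call $f$ linear if $f(X)=\sum_{v\in X}f(\{v\})$. The weights form a non-negative random vector $w=(w(v))_{v\in V}$ of which we can draw independent copies. Its coordinates may be dependent in any way.

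We write $W(X)=\sum_{v\in X}w(v)$. Other functions on elements are extended to sets additively as well, and $x_+=\max\{x,0\}$. A set $X$ is feasible for $(C,\alpha)$ if
$$\Pr[W(X)>C]\le\alpha .$$
Let $\mathrm{OPT}(C,\alpha)$ be the largest value of a feasible set. For $0\le\beta\le\alpha$, an *$r$-approximation with tolerance $\beta$* is a set $X$ that is feasible for $(C,\alpha)$ and satisfies $f(X)\ge r\cdot\mathrm{OPT}(C,\alpha-\beta)$.

The weights have *spread $\kappa$* if we know numbers $b(v)>0$ such that $b(v)\le w(v)\le\kappa b(v)$ always holds. We assume this until the end of Section 3.

Given $\varepsilon\in(0,1)$ and $\beta\in(0,1/2]$, set
$$\gamma=\frac1{\lceil100/\varepsilon\rceil},\qquad M=\frac8\beta,\qquad\lambda=\frac{\ln M}\gamma,\qquad\eta=\frac{\gamma^3}{\kappa\ln M},$$
$$q=\Big\lceil\frac1{\gamma\eta}\Big\rceil,\qquad\ell=\Big\lceil\frac{3\kappa}{\gamma^2}\ln\frac{2M}\gamma\Big\rceil,\qquad N=\frac n{\gamma^2},\qquad m=\lceil6Mn\rceil .$$

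### 2.1 Chance Constraint Evaluation Based on Anchors

We draw $m$ independent copies $w_1,\dots,w_m$ of $w$ and call them scenarios. The symbols $\hat E$ and $\hat P$ denote expectation and probability over a uniformly random scenario index $i$, which we often omit.

An *anchor* $A=(H,u_1,\dots,u_\ell,B)$ consists of a set $H\subseteq V$ with $|H|\le q$, a sequence of $\ell$ not necessarily distinct elements, and a number $B=j\gamma b(v)$ with $v\in V$ and $j\in\{1,\dots,n/\gamma\}$. It defines a predicted weight $Z_i$, relative weights $y_i(v)$ and a set $V_A$ of available elements:
$$Z_i=\frac B\ell\sum_{j=1}^\ell\frac{w_i(u_j)}{b(u_j)},\qquad y_i(v)=\frac{w_i(v)}{Z_i},\qquad V_A=\{v\in V\setminus H: b(v)\le\eta B\}.$$
Since $Z_i\ge B$, every $v\in V_A$ has $y_i(v)\le\kappa\eta$, and so
$$y_i(v)\le\gamma^3\qquad\text{and}\qquad\lambda y_i(v)\le\gamma^2.\tag{1}$$

Let $\psi(s)=e^s$ for $s\le\ln M$, and $\psi(s)=M(1+s-\ln M)$ otherwise. This function is convex, and $\psi'(s)=\min\{e^s,M\}$. The cost of a set $X$ is
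$$c(X)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1\lambda\Big(\hat E\,\psi\big(\lambda(y(X)-\tau)\big)-1\Big)\Big\}.\tag{2}$$
The derivative with respect to $\tau$ is $1-\hat E\,\psi'(\lambda(y(X)-\tau))$. It has a zero between $\min_iy_i(X)$ and $\max_iy_i(X)$, so the minimum exists and can be approximated by bisection. From $\psi(s)\ge1+s$ we get $c(X)\ge0$ and $c(\emptyset)=0$.

### 2.2 Multi-Objective Formulation

For a fixed anchor, we minimize $g_1$ and maximize $g_2$. The value $g_1(X)$ is a non-negative integer, computed deterministically, such that
$$|g_1(X)-Nc(X)|\le1\qquad\text{and}\qquad g_1(\emptyset)=0.\tag{3}$$
A set $X$ is *admissible* if $X\subseteq V_A$ and $g_1(X)\le(1-6\gamma)N$. We put $g_2(X)=f(H\cup X)$ if $X$ is admissible, and $g_2(X)=-1$ otherwise.

We write $Y\succeq X$ if $g_1(Y)\le g_1(X)$ and $g_2(Y)\ge g_2(X)$. We write $Y\succ X$ if, in addition, one of the inequalities is strict.

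### 2.3 Global SEMO with Anchors

We run GSEMO (Giel, 2003) once for each anchor.

**Algorithm 1.** Draw the scenarios and start with an empty archive. For every anchor $A$, do the following.

1. Set $P\leftarrow\{\emptyset\}$.
2. Repeat $6nN^2$ times:
   - Pick $X\in P$ uniformly at random.
   - Obtain $Y$ by flipping the membership of each element independently with probability $1/n$.
   - If no $X'\in P$ has $X'\succ Y$, delete all $X'$ with $Y\succeq X'$ from $P$ and insert $Y$.
3. Add $H$ and all sets $H\cup X$ with $X\in P$ to the archive.

The population always contains an admissible set with $g_1=0$, so inadmissible sets are rejected. It contains at most one set for each value of $g_1$, so $|P|\le N$. Once a set $X$ has been generated, the population contains some $X'\succeq X$ at all later times.

A prescribed single flip in a prescribed member of $P$ has probability at least $1/(enN)$. Suppose that one such step, which may depend on the history, is prescribed in each iteration. The number of prescribed steps that occur stochastically dominates a binomial variable of mean at least $2N$. By Chernoff's bound,
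$$\Pr[\text{fewer than }N\text{ prescribed steps occur in a run}]\le e^{-N/4}.\tag{4}$$

## 3 Runtime Analysis for Dependent Weights of Bounded Spread

### 3.1 Analysis of the cost function and the anchors

A *density* is a vector $p\in[0,M]^m$ with $\hat Ep=1$. We first show that, near any set, the cost is controlled by a linear function that averages the scenarios according to a density.

**Lemma 1.** *For every $X\subseteq V_A$ there is a density $p$ such that the prices $\pi(v)=\hat E[p\,y(v)]$ satisfy:*

*(a) $c(X\cup\{v\})\le c(X)+(1+\gamma)\pi(v)$ for $v\in V_A\setminus X$;*

*(b) $c(X\setminus\{v\})\le c(X)-(1-\gamma)\pi(v)$ for $v\in X$;*

*(c) $c(X)\le\pi(X)\le c(X)+\gamma$.*

*Moreover, $\hat P[y(X)>c(X)+\gamma]\le1/M$.*

*Proof.* Let $\tau$ attain the minimum in (2), and put $s_i=\lambda(y_i(X)-\tau)$ and $p_i=\psi'(s_i)$. The derivative vanishes at $\tau$, so $p$ is a density.

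We have $\psi'(s+h)\le e^h\psi'(s)$ for $h\ge0$. For $0\le h\le\gamma^2$, this gives
$$\psi(s+h)\le\psi(s)+(1+\gamma)h\psi'(s),\qquad\psi(s-h)\le\psi(s)-(1-\gamma)h\psi'(s).$$
By (1) we may take $h=\lambda y_i(v)$. Using the same $\tau$ in (2) for the modified set proves (a) and (b).

Averaging the identity $\psi(s_i)=s_ip_i+p_i-p_i\ln p_i$ gives $c(X)=\pi(X)-\hat E[p\ln p]/\lambda$. Jensen's inequality and $p_i\le M$ give $0\le\hat E[p\ln p]\le\ln M=\lambda\gamma$. This proves (c).

Finally, $\psi\ge\psi'$ implies $c(X)\ge\tau$. Thus $y_i(X)>c(X)+\gamma$ implies $p_i=M$, which can hold for at most a $1/M$ fraction of the scenarios. ∎

Next we show that the weight of any set is predicted by some anchor. The relative weights do not depend on $H$.

**Lemma 2.** *For every non-empty $R\subseteq V$, the components $u_1,\dots,u_\ell,B$ of an anchor can be chosen such that $B\ge b(R)$, $\hat P[y(R)<1-2\gamma]\le1/M$, and*
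$$\hat E[p\,y(R)]\le1+3\gamma\quad\text{for every density }p.\tag{5}$$

*Proof.* Let $v$ maximize $b$ on $R$, and obtain $B$ by rounding $b(R)$ up to a multiple of $\gamma b(v)$. This is an allowed value, and $b(R)\le B\le(1+\gamma)b(R)$. Draw $u_1,\dots,u_\ell$ independently from $R$ with probabilities proportional to $b$.

Fix a scenario $i$. Then $Z_i/B$ is the average of $\ell$ independent variables in $[1,\kappa]$ with mean $\mu_i=w_i(R)/b(R)\ge1$. Call $i$ bad if $|Z_i/B-\mu_i|>\gamma\mu_i$. By Chernoff's bound, $i$ is bad with probability at most
$$2\exp\big(-\gamma^2\ell\mu_i/(3\kappa)\big)\le2\big(\gamma/(2M)\big)^{\mu_i}.$$
We have $\mu x^\mu\le x$ for $\mu\ge1$ and $0<x\le1/e$. Hence $\mu_i\mathbf 1[i\text{ is bad}]$ has expectation at most $\gamma/M$, and some choice of the sequence satisfies
$$\hat E\big[\mu\,\mathbf 1[\text{bad}]\big]\le\gamma/M.$$

For this choice, at most a $1/M$ fraction of the scenarios is bad. Every other scenario satisfies
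$$1-2\gamma\le(1+\gamma)^{-2}\le y_i(R)\le(1-\gamma)^{-1}\le1+2\gamma .$$
In every scenario, $Z_i\ge b(R)$ implies $y_i(R)\le\mu_i$. Therefore $\hat E[p\,y(R)]\le1+2\gamma+M\cdot\gamma/M$. ∎

### 3.2 Analysis of a single run

Fix an anchor. We say that a set $L\subseteq V_A$ *fits* if (5) holds with $L$ in place of $R$. Then $\pi(L)\le1+3\gamma$ for the prices of every set $X\subseteq V_A$. By (1), these prices also satisfy $\pi(v)\le\gamma^3$ for all $v\in V_A$.

**Lemma 3.** *If $L$ fits, then with probability at least $1-e^{-N/4}$ the final population contains a set $X$ with $f(H\cup X)\ge(1-1/e-12\gamma)f(H\cup L)$.*

*Proof.* Let $F=f(H\cup L)$ and $\Lambda=(1+5\gamma)N$. Let $j\in\{0,\dots,N\}$ be the largest integer for which some $X\in P$ satisfies
$$g_1(X)\le j\qquad\text{and}\qquad F-g_2(X)\le e^{-j/\Lambda}F.\tag{6}$$
The empty set satisfies (6) for $j=0$. Since (6) is inherited by dominating sets, $j$ never decreases. If $j>(1-7\gamma)N$, then $e^{-j/\Lambda}\le e^{-1+12\gamma}\le1/e+12\gamma$ and we are done.

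Otherwise, let $X$ satisfy (6). The maximality of $j$ implies $g_2(X)<F$. Using the prices of $X$, put $d(v)=\lceil(1+\gamma)N\pi(v)\rceil+2$ for $v\in L\setminus X$. Lemma 1(a) and (3) give $g_1(X\cup\{v\})\le g_1(X)+d(v)$. Furthermore,
$$d(v)\le2\gamma^3N+3\le\gamma N,\qquad\sum_{v\in L\setminus X}d(v)\le(1+\gamma)(1+3\gamma)N+3n\le\Lambda .$$
In particular, all these sets $X\cup\{v\}$ are admissible.

By monotonicity and submodularity, their gains in $g_2$ sum to at least $F-g_2(X)$. Some $v$ therefore has gain at least $(F-g_2(X))d(v)/\Lambda$, and for this $v$,
$$F-g_2(X\cup\{v\})\le\Big(1-\frac{d(v)}\Lambda\Big)e^{-j/\Lambda}F\le e^{-(j+d(v))/\Lambda}F.$$
Adding $v$ to $X$ thus increases $j$. At most $N$ such steps are needed, and (4) completes the proof. ∎

For linear functions, steps that remove elements lead to a better guarantee.

**Lemma 4.** *If $f$ is linear and $L$ fits, then with probability at least $1-e^{-N/4}$ the final population contains a set $X$ with $f(X)\ge(1-24\gamma)f(L)$.*

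*Proof.* We may assume $F=f(L)>0$. Define
$$\Psi(s)=\frac F{\gamma^2}\big((s-1+8\gamma)_+\big)^2,\qquad\varphi(X)=f(X)-\Psi(g_1(X)/N).$$
On admissible sets we have $g_2(X)=f(H)+f(X)$, and $\Psi$ is non-decreasing. Hence the maximum of $\varphi$ over $P$, which is initially $0$, never decreases.

Suppose that the goal has not been reached. Let $X\in P$ maximize $\varphi$, let $\pi$ be its prices, and put $s=g_1(X)/N$. Then $\Psi(s)\le f(X)<F$, so $s<1-7\gamma$. Lemma 1(c) gives $\pi(X)\le1$.

For $v\in L\cup X$, let $X^v$ arise from $X$ by flipping $v$. Put
$$h_v=\begin{cases}(1+\gamma)\pi(v)+2/N&\text{if }v\notin X,\\-(1-\gamma)\pi(v)+2/N&\text{if }v\in X.\end{cases}$$
By Lemma 1 and (3), $g_1(X^v)/N\le s+h_v$. Since $h_v\le\gamma$, the set $X^v$ is admissible. Since $\Psi'$ has Lipschitz constant $2F/\gamma^2$,
$$\varphi(X^v)-\varphi(X)\ge f(X^v)-f(X)-\Psi'(s)h_v-Fh_v^2/\gamma^2.\tag{7}$$

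Let $\theta=1-16\gamma$. We sum (7) with coefficients $\omega_v$, equal to $\theta$ on $L\setminus X$, to $1-\theta$ on $L\cap X$, and to $1$ on $X\setminus L$. The changes in $f$ contribute $\theta F-f(X)\ge8\gamma F$. For the first-order term, we have
$$\sum_v\omega_vh_v\le\theta(1+\gamma)\pi(L)-(1-\gamma)\pi(X)+2\gamma^2 .$$
If $\Psi'(s)>0$, then $s>1-8\gamma$ and $\pi(X)\ge c(X)\ge1-9\gamma$. The right-hand side is then at most $(1-11\gamma)-(1-10\gamma)+2\gamma^2\le0$. So the first-order term never makes a negative contribution.

Finally, $h_v^2\le3\gamma^3\pi(v)+8/N^2$ and $\pi(L)+\pi(X)\le2.03$ give $\sum_v\omega_vh_v^2\le7\gamma^3$. The weighted sum of the changes in $\varphi$ is therefore at least $8\gamma F-7\gamma F=\gamma F$. Hence some flip increases $\varphi$ by at least $\gamma F/n$. We have $\varphi<F$ until the goal is reached, so $n/\gamma\le N$ such steps suffice. Now apply (4). ∎

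### 3.3 Analysis of the archive

**Theorem 1.** *Let the weights have spread $\kappa$ and arbitrary dependencies. Algorithm 1 runs in time $n^{O(\varepsilon^{-4}\kappa\log(1/\beta))}$. With probability at least $1-3^{-n}$, its archive contains, for every $O\subseteq V$, a set $Y$ with*
$$f(Y)\ge(1-1/e-\varepsilon)f(O)\qquad\text{and}\qquad\Pr[W(Y)>W(O)]\le\beta .$$
*If $f$ is linear, the factor $1-1/e-\varepsilon$ can be replaced by $1-\varepsilon$.*

Here the archive is fixed, and the probability in the display refers to a fresh realization of $w$. Time counts arithmetic operations, samples and evaluations of $f$.

*Proof.* There are at most $(n+1)^qn^{\ell+2}/\gamma$ anchors, and $q,\ell=O(\varepsilon^{-4}\kappa\log(1/\beta))$. Each run takes time polynomial in $n$, $1/\varepsilon$, $1/\beta$ and $\kappa$. This proves the time bound.

For $X,R\subseteq V$, consider the event $W(X)>(1-2\gamma)W(R)$. Suppose that its probability exceeds $4/M=\beta/2$. By Chernoff's bound, the probability that it occurs in at most a $2/M$ fraction of the scenarios is then at most $e^{-m/(2M)}\le e^{-3n}$. We assume that this happens for none of the $4^n$ pairs.

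Fix $O$. If $|O|\le q$, then $O$ itself is in the archive. Otherwise, build $H\subseteq O$ by choosing $q$ times an element of $O$ with largest marginal gain, and let $R=O\setminus H$. Each $v\in R$ satisfies $f(H\cup\{v\})-f(H)\le f(O)/q$, because each of the $q$ greedy gains is at least the left-hand side.

Complete $H$ to an anchor $A$ by applying Lemma 2 to $R$, and let $L=R\cap V_A$. The set $L$ fits because $L\subseteq R$. Since $b(R)\le B$, we have $|R\setminus L|\le1/\eta$. Therefore
$$f(H\cup L)\ge f(O)-\frac{f(O)}{\eta q}\ge(1-\gamma)f(O).$$
Let $X$ be the set given by Lemma 3, or by Lemma 4 if $f$ is linear. Then $Y=H\cup X$ has the claimed value, as $25\gamma\le\varepsilon$.

Since $X$ is admissible, $c(X)\le1-5\gamma$. By Lemmas 1 and 2, all but a $2/M$ fraction of the scenarios satisfy
$$y_i(X)\le1-4\gamma\le(1-2\gamma)^2\le(1-2\gamma)y_i(R).$$
Multiplying by $Z_i$ and using our assumption on the scenarios, we obtain
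$$\Pr[W(X)>(1-2\gamma)W(R)]\le\beta/2.\tag{8}$$
Outside this event, $W(Y)=W(H)+W(X)\le W(O)$.

A union bound over the pairs $(X,R)$ and the sets $O$ bounds the failure probability by $4^ne^{-3n}+2^ne^{-N/4}\le3^{-n}$. ∎

## 4 Runtime Analysis for Dependent Weights with Uniform and Other Marginals

We now allow weights that are unbounded or come arbitrarily close to $0$. Let the expected weights $a(v)>0$ be given. The following condition concerns each weight separately.

**Theorem 2.** *Suppose that $t,K>0$ satisfy, for every $v\in V$,*
$$\Pr[w(v)<2t\,a(v)]\le\frac\beta8,\qquad E\big[(w(v)-Ka(v))_+\big]\le\frac{\gamma t\beta}4\,a(v).\tag{9}$$
*Run Algorithm 1 on the weights $\tilde w(v)=\min\{w(v),Ka(v)\}+\gamma t\,a(v)$. Then the conclusions of Theorem 1 hold for the original weights, with $\kappa=1+K/(\gamma t)$.*

*Proof.* The weights $\tilde w$ have spread $\kappa$, with $b(v)=\gamma t\,a(v)$. For $|O|>q$, take $H$, $R$ and $X$ from the proof of Theorem 1, so that (8) holds for $\tilde W$.

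If $W(X)>\tilde W(X)$, then $\sum_{v\in X}(w(v)-Ka(v))_+>\gamma t\,a(X)$. By Markov's inequality, this has probability at most $\beta/4$.

If $W(R)<t\,a(R)$, then the elements $v\in R$ with $w(v)<2t\,a(v)$ account for more than half of $a(R)$. By Markov's inequality, this also has probability at most $\beta/4$. Otherwise, $\tilde W(R)\le(1+\gamma)W(R)$.

With probability at least $1-\beta$, we therefore have
$$W(X)\le\tilde W(X)\le(1-2\gamma)\tilde W(R)\le(1-\gamma)W(R),\tag{10}$$
and hence $W(H\cup X)\le W(O)$. ∎

The following marginals are covered, each with arbitrary dependencies.

- **Uniform on $[a(v)-\delta(v),a(v)+\delta(v)]$ with any $\delta(v)\le a(v)$.** Here $\Pr[w(v)<2t\,a(v)]\le t$ for $t\le1/2$. We take $t=\beta/8$ and $K=2$, which gives $\kappa=O(1/(\varepsilon\beta))$. If $\delta(v)\le\rho\,a(v)$ for some $\rho<1$, Theorem 1 applies directly with $\kappa=(1+\rho)/(1-\rho)$.
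- **Log-concave on $[0,\infty)$.** Such a weight with mean $a$ satisfies $\Pr[w\ge x]\ge e^{-x/a}$ for $0\le x<a$, and $E[(w-x)_+]\le ae^{-x/a}$ for $x\ge0$ (Barlow and Proschan, 1975). We take $t=\beta/16$ and $K=\ln(64/(\gamma\beta^2))$.
- **Scaled copies of a fixed distribution on $(0,\infty)$ with finite mean**, for example a lognormal one. Condition (9) holds if first $t$ is chosen small enough and then $K$ large enough.

In each case $\kappa$ is independent of $n$.

**Theorem 3.** *Fix $\varepsilon$ and $\beta$. Let the weights be arbitrarily dependent, with constant spread or with marginals of one of the three types above. In polynomial time we can compute an archive and a set of samples with the following property, which holds with probability at least $1-2^{-n}$. For all $C>0$ and all $\alpha\in[\beta,1)$, a scan of the archive returns a $(1-1/e-\varepsilon)$-approximation with tolerance $\beta$. For linear $f$, it returns a $(1-\varepsilon)$-approximation with tolerance $\beta$.*

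*Proof.* Compute the archive with $\beta/3$ in place of $\beta$, and draw $m'$ new samples. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of a fixed $W(X)$ is everywhere within $\beta/3$ of the true one, except with probability $2e^{-2m'\beta^2/9}$. For a suitable $m'=O(n/\beta^2)$, this holds for all $X$ with probability at least $1-4^{-n}$.

Return the best archived set whose empirical probability of exceeding $C$ is at most $\alpha-\beta/3$. Every set that passes this test is feasible. Let $O$ attain $\mathrm{OPT}(C,\alpha-\beta)$, and let $Y$ be its counterpart in the archive. Then $\Pr[W(Y)>C]\le\alpha-2\beta/3$, so $Y$ passes the test. ∎

The tolerance disappears in the setting of Neumann and Neumann (2020), where the weights are independent and uniform, $\alpha$ is constant, and $C/\max_va(v)\to\infty$. To see this, use the weights of Theorem 2, take $\beta=\min\{\alpha/2,\alpha-\alpha^{1+\gamma}\}$, and let $O$ attain $\mathrm{OPT}(C,\alpha)$. If $a(O)\le\alpha C/2$, then $O$ is feasible for $(C,\alpha-\beta)$ by Markov's inequality. Otherwise, eventually $a(v)\le\eta\,a(O)$ for all $v$, and our proofs apply with $H=\emptyset$ and $L=R=O$. The survival function of $W(O)$ is log-concave and equals $1$ at $0$, so
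$$\Pr[(1-\gamma)W(O)>C]\le\alpha^{1/(1-\gamma)}\le\alpha-\beta .$$
By (10), the set $X$ passes the test. Thus we obtain the ratio $1-1/e-\varepsilon$ with respect to $\mathrm{OPT}(C,\alpha)$ itself.

## 5 Instances Where Dependencies Prevent Faster Optimization

The results of this section apply to all randomized algorithms with success probability at least $2/3$. We assume the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its standard bounded-occurrence form; see Manurangsi (2020).

**Gap-ETH.** *There are constants $\delta_0,\varepsilon_0\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNF formulas with $\nu$ clauses in which every variable occurs in at most $\Delta$ clauses. No bounded-error algorithm with runtime $O(2^{\delta_0\nu})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\varepsilon_0\nu$ clauses.*

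We call formulas of the second kind *far from satisfiable*.

### 5.1 Construction of the instances

Fix $\xi\in(0,1)$, let $D=\xi^{-1}\ln(4/\varepsilon_0)$, and fix an integer $k\ge D$. Assign each clause to each of $k$ groups independently with probability $D/k$. Let $S_j$ be the set of variables in the clauses of group $j$. The elements of group $j$ are the pairs $(j,\sigma)$, where $\sigma$ is an assignment to $S_j$ that satisfies these clauses. A *transversal* is a set with at most one element from each group.

The weights will be generated by rounds of random marking. One round proceeds as follows.

1. Choose uniformly an ordered pair $(j,j')$ of distinct groups that no earlier round has used.
2. Choose $h\colon\{0,1\}^{S_j\cap S_{j'}}\to\{0,1\}$. With probability $1/2$ it is a uniformly random constant. Otherwise it is a uniformly random affine function over $\mathbb F_2$.
3. Mark all $(j,\sigma)$ with $h(\sigma)=0$ and all $(j',\sigma')$ with $h(\sigma')=1$, where assignments are restricted to $S_j\cap S_{j'}$.

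Each element of the two groups is marked with probability $1/2$.

**Lemma 5.** *Let $p_0=\varepsilon_0/(64\Delta^3D^2)$. With probability $1-o(1)$ as $\nu\to\infty$, there are at most $k2^{6D\nu/k}$ elements, and the following hold.*

*(a) If the formula is satisfiable, there is a transversal $O$ of size $k$ of which every round marks exactly one element.*

*(b) If the formula is far from satisfiable, and a transversal has at least $\xi k$ elements in unused groups, then the next round marks two of them with probability at least $p_0$.*

*Proof.* In expectation, a group has $D\nu/k$ clauses, two groups share at most $3\nu(\Delta D/k)^2$ variables, and a fixed collection of at least $\xi k$ groups misses at most $e^{-\xi D}\nu=\varepsilon_0\nu/4$ clauses. Reassigning one clause changes each of these counts by at most $3$. Since $k$ is fixed, McDiarmid's inequality and a union bound show that, with probability $1-o(1)$, all these counts are at most
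$$2D\nu/k,\qquad4\Delta^2D^2\nu/k^2\qquad\text{and}\qquad\varepsilon_0\nu/2,$$
respectively. The first bound limits the number of elements.

For (a), restrict a satisfying assignment to the sets $S_j$. In each round, $h$ takes the same value on the two restrictions involved.

For (b), consider the elements of the transversal that lie in unused groups. Let $Q$ be the number of pairs among them that disagree on a shared variable. Give each of their variables the value it has in one of these elements. Every clause of their groups is then satisfied, unless it contains a variable on which two of the elements disagree. Hence
$$\varepsilon_0\nu\le\frac{\varepsilon_0\nu}2+Q\Delta\cdot\frac{4\Delta^2D^2\nu}{k^2},$$
which gives $Q\ge8p_0k^2$. So the round selects a disagreeing pair with probability at least $8p_0$. A random affine function takes independent uniform values at two distinct points. Both elements are therefore marked with conditional probability at least $1/8$. ∎

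All instances below can be constructed, evaluated and sampled in time polynomial in $n$ and $\nu$. Put $c_0=\delta_0/(12D)$. If $k$ is a sufficiently large constant, then
$$n^{c_0k+O(1)}\,\mathrm{poly}(\nu)=O(2^{\delta_0\nu}).$$
Thus *no algorithm with runtime $O(n^{c_0k})$ can distinguish the instances arising from the two kinds of formulas.*

### 5.2 Weights of bounded spread

**Theorem 4.** *Assume Gap-ETH. For every $r\in(0,1)$ there is $c_1>0$ such that the following holds for all sufficiently large integers $\kappa$ and all sufficiently small $\beta>0$. No algorithm computes an $r$-approximation with tolerance $\beta$ for weights of spread $\kappa$ in time $O(n^{c_1\kappa\ln(1/\beta)})$. This holds even for coverage functions.*

*Proof.* Let $\xi=r/2$, $\kappa\ge2/\xi$ and $\alpha=2\beta$. Let $s$ be the largest integer with $p_0^s>\alpha$, and put $k=\kappa s=\Theta(\kappa\log(1/\beta))$. To generate the weights, perform $s$ rounds. Marked elements get weight $\kappa$, and all others get weight $1$. Let $C=2k-s$, and let $f(X)$ be the number of groups that $X$ meets.

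If the formula is satisfiable, the transversal $O$ always has weight $k+s(\kappa-1)=C$. Hence $\mathrm{OPT}(C,\alpha-\beta)=k$.

Let the formula be far from satisfiable, and let $f(X)\ge rk$. Then $X$ contains a transversal of size at least $2\xi k\ge\xi k+2s$, so Lemma 5(b) applies in every round. With probability at least $p_0^s>\alpha$, the set $X$ has at least $2s$ marked elements, and then $W(X)\ge2k>C$. Hence $X$ is infeasible.

An $r$-approximation thus has value at least $rk$ in the first case and less than $rk$ in the second, so it distinguishes them. ∎

### 5.3 Uniformly distributed weights

**Theorem 5.** *Assume Gap-ETH. In each of the following settings there is $c_1>0$ such that, for all sufficiently small $\beta>0$, no algorithm computes an $r$-approximation with tolerance $\beta$ in the stated time.*

*(a) Every weight is uniform on $[1-\rho,1+\rho]$, and $f(X)=|X|$. The constants satisfy $\rho\in(0,1]$, $\alpha\in(0,1/2)$ and $1/(1+\rho(1-2\alpha))<r<1$. The time is $O(n^{c_1\ln(1/\beta)})$.*

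*(b) Every weight $w(v)$ is uniform on $[0,2a(v)]$, $f$ is a coverage function, $\alpha=2\beta$, and $r\in(1/2,1)$ is constant. The time is $O(n^{c_1/\beta})$.*

*Proof.* Let $U$ be uniform on $[0,1]$ and independent of the marking.

**(a)** Choose $\xi\in(0,1-2\alpha)$ with $(r-\xi)(1+\rho(1-2\alpha-\xi))>1$. Let $k$ be the largest even integer with $\xi(e^{-4}p_0)^k>\beta$, so that $k=\Theta(\log(1/\beta))$. Put $C=k$.

If $U>1-2(\alpha-\beta)$, one fair coin decides whether all weights equal $1+\rho U$ or all equal $1-\rho U$. We call the first outcome a shock. It has probability $\alpha-\beta$. For the remaining values of $U$, perform $k/2$ rounds, and give weight $1+\rho U$ to marked elements and $1-\rho U$ to the others. For each element, the sign is fair conditional on $U$. Its weight is therefore uniform on $[1-\rho,1+\rho]$.

If the formula is satisfiable, then $W(O)\le k$ unless there is a shock. Hence $\mathrm{OPT}(C,\alpha-\beta)\ge k$.

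Let the formula be far from satisfiable. It suffices to show that every $X$ with $|X|=\lceil rk\rceil\le k$ is infeasible. Let $z$ be the number of groups that contain at least two elements of $X$, and call these groups crowded. Since $|X|\le k$, at least $z$ groups contain no element of $X$.

Consider the event that each of the first $z$ rounds chooses a crowded group $j$, a group $j'$ disjoint from $X$, and $h\equiv0$. It has probability at least
$$\frac{(z!)^2}{(2k)^{2z}}\ge e^{-4k},$$
where we use $(2k)^z/z!\le e^{2k}$. On this event, all elements of $X$ in crowded groups are marked, and the other elements of $X$ form a transversal in unused groups. We now apply Lemma 5(b) until fewer than $\xi k$ of them remain. In total, with probability at least $(e^{-4}p_0)^k$, at least $(r-\xi)k$ elements of $X$ are marked.

If in addition $U\in[1-2\alpha-\xi,1-2\alpha]$, then $W(X)>k$ by the choice of $\xi$. This combined event has probability greater than $\beta$ and is disjoint from the shock. During a shock we also have $W(X)\ge rk(1+\rho(1-2\alpha))>k$. Hence $\Pr[W(X)>C]>\alpha$.

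**(b)** Let $\xi=2r-1$, and let $k=\Theta(1/\beta)$ be the largest integer with $p_0/(k+2)>\alpha$. Perform one round. Marked elements get weight $2(1-U)$, and the others get $2U$. Add an element $v_0$ of weight $2k(1-U)$. All marginals are uniform as required. Let $C=2k+2$, and let $f(X)$ be the number of groups that $X$ meets, plus $k$ if $v_0\in X$.

If the formula is satisfiable, then $O\cup\{v_0\}$ has value $2k$ and weight $2k+2-4U\le C$.

Let the formula be far from satisfiable, and let $f(X)\ge2rk=(1+\xi)k$. Then $X$ contains $v_0$ and a transversal of size at least $\xi k$. With probability at least $p_0/(k+2)>\alpha$, two elements of this transversal are marked and $U<1/(k+2)$. In that case $W(X)\ge(2k+4)(1-U)>C$. Hence $X$ is infeasible.

In both parts, the value of an $r$-approximation distinguishes the two kinds of formulas. ∎

An approximation with tolerance $0$ is also one with any positive tolerance. Part (a) therefore excludes tolerance $0$ in polynomial time. For example, if $\alpha=0.1$ and every weight is uniform on $[0,2]$, no ratio above $5/9<1-1/e$ is possible without tolerance, even for $f(X)=|X|$.

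## 6 Conclusions

Independence is not needed to approximate chance-constrained monotone submodular functions. Under a mild condition on the marginals, Pareto optimization with anchors attains the ratio $1-1/e-\varepsilon$, and $1-\varepsilon$ for linear functions, for every joint distribution and every fixed tolerance.

For fixed $\varepsilon$ and under Gap-ETH, the best possible runtime exponent is $\Theta(\kappa\log(1/\beta))$ for large spread $\kappa$ and small $\beta$. For uniform marginals with unrestricted dispersions, it lies between $\Omega(1/\beta)$ and $O(\beta^{-1}\log(1/\beta))$.

The constants in our analysis are large, and enumerating all anchors is not meant as a practical method. It would be interesting to find the optimal dependence on $\varepsilon$, and to test whether anchors that evolve together with the solutions are effective on simulation-based benchmarks.
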